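# A SHORT PROOF OF THE RELATION BETWEEN THE GUE FORM FACTOR AND THE LAGUERRE DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Gaussian unitary ensemble of $N\times N$ matrices, the connected spectral form factor, integrated over the energy, coincides for every $N$ with the integrated density of states of the Laguerre ensemble of square complex matrices. Brézin and Hikami discovered this relation by evaluating both quantities, and the later derivations of Okuyama and Forrester also match two closed expressions. We give a short proof which needs neither expression. One derivative of Mehler's formula shows that $x-y$ times the squared Hermite kernel is a total derivative. One integration by parts then produces the Laguerre density term by term. The same derivative gives the second time derivative of the form factor at zero energy as a single Laguerre function.

## 1. Introduction

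The spectral form factor is the Fourier transform of the correlation between two energy levels. For the Gaussian unitary ensemble (GUE), at fixed energy in the bulk and for large $N$, it rises linearly and then saturates [1]. The corrections to this behavior are oscillatory, and exact formulas at finite $N$ give access to them.

The central exact result of Brézin and Hikami [2] concerns the form factor integrated over the energy. They showed that it equals the integrated density of states of a different ensemble, the Laguerre or chiral one. The semi-circle, Bessel and Airy regimes of this density [3] thus become regimes of the form factor. The relation remains a basic tool, for instance in the recent rigorous analysis of the dissipative form factor [4].

The derivation in [2] uses an external matrix source, the Itzykson–Zuber integral and a double contour integral. The outcome is compared with a separate calculation of the Laguerre density, and the authors point out that they lack a direct proof.

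The shortest derivation known to us is due to Okuyama [5], and it has been reworked by Forrester [6, 7]. One introduces two independent times and applies two commutator identities of the harmonic oscillator. In terms of the Hermite kernel, these are the Christoffel–Darboux formula and a differential identity. The result is a closed expression in Laguerre polynomials which vanishes at equal times. One divides it by the difference of the times and takes a limit. A second Christoffel–Darboux formula then identifies this limit with the Laguerre density.

In this article we replace these steps by one identity for the square of the kernel, eq. (2.11) below, which is a telescoping sum of differences of squares. The relation follows from it by an integration by parts, for all $N$ and all real times. The proof is complete at eq. (3.5). We then recover the differential form given in [2] and the two-time extension of [5, 6], and we apply the same calculation to the form factor at zero energy.

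## 2. The form factor and the square of the kernel

Let $M$ be an $N\times N$ Hermitian matrix with distribution proportional to $\exp(-\frac N2{\rm Tr}M^2)$. We denote by $\rho_c(\lambda,\mu)$ the covariance of $\frac1N{\rm Tr}\,\delta(\lambda-M)$ and $\frac1N{\rm Tr}\,\delta(\mu-M)$, including its $\delta$-function term. The form factor at energy $E$ and its energy average are

$$
S(\tau;E)=\int d\omega\, e^{i\omega\tau}\rho_c(E,E+\omega),\qquad \bar S(\tau)=\int dE\,S(\tau;E). \tag{2.1}
$$

With $X=\sqrt N M$ and $t=\tau/\sqrt N$, we have $\bar S(\tau)=F(t)/N^2$, where

$$
F(t)=\big\langle |{\rm Tr}\,e^{itX}|^2\big\rangle-\big|\langle {\rm Tr}\,e^{itX}\rangle\big|^2 . \tag{2.2}
$$

Let $C$ be an $N\times N$ complex matrix with distribution proportional to $\exp(-{\rm Tr}\,C^\dagger C)$. The Laguerre density of states, normalized to $N$, is $\rho_L(s)=\langle{\rm Tr}\,\delta(s-C^\dagger C)\rangle$. The theorem of Brézin and Hikami is the following.

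*For every $N\ge1$ and every real $t$,*

$$
F(t)=\int_0^{t^2}\rho_L(s)\,ds . \tag{2.3}
$$

*Moreover, if $L_N$ is the Laguerre polynomial of degree $N$, then for $s>0$,*

$$
\frac{d^2}{ds^2}F(\sqrt s)=-e^{-s}\,[L_N'(s)]^2 . \tag{2.4}
$$

Thus $F(t)$ is the mean number of singular values of $C$ below $|t|$. Equation (2.4) is eq. (4.6) of [2], whose variable is $\tau^2=Ns$.

We use the textbook expression of correlations through orthogonal polynomials [1, 8]. Suppose that $N$ eigenvalues have a joint density proportional to $\prod_{i<j}(x_i-x_j)^2\prod_i w(x_i)$, and let $\phi_n$ be $\sqrt w$ times the orthonormal polynomial of degree $n$ for the weight $w$. Put $K(x,y)=\sum_{n=0}^{N-1}\phi_n(x)\phi_n(y)$. Then the mean and the covariance of $\sum_i\delta(x-x_i)$ are

$$
K(x,x)\qquad\text{and}\qquad \delta(x-y)K(x,x)-K(x,y)^2 . \tag{2.5}
$$

For $X$ the weight is $e^{-x^2/2}$, and the $\phi_n$ are the Hermite functions $\psi_n(x)$. For $C^\dagger C$ the weight is $e^{-s}$ on $s>0$, and they are the Laguerre functions $\ell_n(s)=e^{-s/2}L_n(s)$.

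We need only the classical generating functions of these two families [9], whose proofs are recalled in Appendix A. For $|r|<1$, put

$$
q=\frac{1+r}{1-r}=1+2r+2r^2+\cdots . \tag{2.6}
$$

Then

$$
\sum_{n\ge0}r^n\psi_n(x)\psi_n(y)=\frac1{\sqrt{2\pi(1-r^2)}}\exp\Big[-\frac{(x+y)^2}{8q}-\frac{q(x-y)^2}{8}\Big], \tag{2.7}
$$

which is Mehler's formula, and

$$
\sum_{n\ge0}r^n\ell_n(s)=\frac{e^{-qs/2}}{1-r}. \tag{2.8}
$$

We now write $u_n=\psi_n(x)\psi_n(y)$ and $K_n=u_0+\cdots+u_{n-1}$, with $K_0=0$, so that $K_N$ is the GUE kernel. The operator

$$
D=\frac{\partial}{\partial x}-\frac{\partial}{\partial y} \tag{2.9}
$$

annihilates $x+y$. Hence $-2D$ multiplies the right-hand side of (2.7) by $(x-y)q$. This function is analytic in $(r,x,y)$, and we may compare the coefficients of $r^n$. By (2.6),

$$
-2Du_n=(x-y)(u_n+2u_{n-1}+\cdots+2u_0)=(x-y)(K_{n+1}+K_n). \tag{2.10}
$$

Multiplying by $u_n=K_{n+1}-K_n$, we get $-D(u_n^2)=(x-y)(K_{n+1}^2-K_n^2)$. The sum over $n$ telescopes:

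$$
(x-y)\,K_N(x,y)^2=-D\sum_{n=0}^{N-1}\psi_n(x)^2\,\psi_n(y)^2 . \tag{2.11}
$$

## 3. Energy average and the Laguerre density

By (2.5), the variance (2.2) is

$$
F(t)=N-\iint dx\,dy\;e^{it(x-y)}K_N(x,y)^2 . \tag{3.1}
$$

We differentiate with respect to $t$, insert (2.11) and integrate by parts. These operations are legitimate, with no boundary terms, because each $\psi_n$ is a polynomial times a Gaussian. Since $De^{it(x-y)}=2it\,e^{it(x-y)}$, we find

$$
F'(t)=i\iint dx\,dy\;e^{it(x-y)}\,D\sum_{n=0}^{N-1}\psi_n(x)^2\psi_n(y)^2
=2t\sum_{n=0}^{N-1}\Big|\int dx\,e^{itx}\psi_n(x)^2\Big|^2 . \tag{3.2}
$$

At $y=x$ and for $0\le r<1$, the right-hand side of (2.7) is a Gaussian of variance $q$ and total mass $1/(1-r)$. We may take its Fourier transform term by term, since $\int\psi_n^2=1$. This gives

$$
\sum_{n\ge0}r^n\int dx\,e^{itx}\psi_n(x)^2=\frac{e^{-qt^2/2}}{1-r}. \tag{3.3}
$$

The right-hand side is (2.8) at $s=t^2$, and therefore

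$$
\int dx\,e^{itx}\psi_n(x)^2=\ell_n(t^2). \tag{3.4}
$$

With (2.5) for the Laguerre weight, equation (3.2) becomes

$$
F'(t)=2t\sum_{n=0}^{N-1}\ell_n(t^2)^2=2t\,\rho_L(t^2). \tag{3.5}
$$

Since $F(0)=0$, this proves (2.3).

The form (2.4) comes from the same telescoping. The operator $-2\,d/ds$ multiplies (2.8) by $q$. With $k_n=\ell_0+\cdots+\ell_{n-1}$, we have thus $-2\ell_n'=k_{n+1}+k_n$. We multiply by $\ell_n=k_{n+1}-k_n$ and sum:

$$
-\rho_L'(s)=k_N(s)^2=e^{-s}\Big[\sum_{n=0}^{N-1}L_n(s)\Big]^2 . \tag{3.6}
$$

The last sum equals $-L_N'(s)$, because $d/ds$ multiplies $\sum_n r^nL_n(s)$ by $(1-q)/2=-(r+r^2+\cdots)$. This proves (2.4).

Two different times require no further work. For real $t_1,t_2$, let $F(t_1,t_2)$ be the connected average of ${\rm Tr}\,e^{it_1X}\,{\rm Tr}\,e^{-it_2X}$. The $\delta$-function term of (2.5) contributes a function of $t_1-t_2$, which is annihilated by $\partial_{t_1}+\partial_{t_2}$. The calculation (3.2), with $e^{it_1x-it_2y}$ in place of $e^{it(x-y)}$, gives

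$$
(\partial_{t_1}+\partial_{t_2})F(t_1,t_2)=(t_1+t_2)\sum_{n=0}^{N-1}\ell_n(t_1^2)\,\ell_n(t_2^2). \tag{3.7}
$$

Together with $F(t_1,0)=0$, this is Proposition 2 of [6], up to a rescaling of the times. Both sides are entire functions, so that (3.7) also holds for complex times. The case $t_2=\bar t_1$ is the finite-temperature result of [5].

## 4. Oscillations at zero energy

We turn to the form factor $S(\tau)=S(\tau;0)$, which is studied in [2] by a saddle-point method in two complex variables. From (2.1) and (2.5),

$$
S(\tau)=N^{-3/2}\Big[K_N(0,0)-\int dx\,e^{itx}K_N(x,0)^2\Big],\qquad t=\frac{\tau}{\sqrt N}. \tag{4.1}
$$

We have $S(0)=0$ by orthonormality, and $S'(0)=0$ by parity.

Let $m$ be the odd one of the two integers $N-1$ and $N$. Since $\psi_m(0)=0$, both $K_m(x,0)$ and $K_{m+1}(x,0)$ are equal to $K_N(x,0)$. Equation (2.10), at $n=m$ and $y=0$, then reads

$$
x\,K_N(x,0)=\psi_m'(0)\,\psi_m(x). \tag{4.2}
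$$

We differentiate (4.1) twice and use (3.4). For every $N\ge1$ and every real $\tau$,

$$
S''(\tau)=N^{-5/2}\,\psi_m'(0)^2\;\ell_m(\tau^2/N). \tag{4.3}
$$

The constant is $\psi_m'(0)^2=(m!!)^2/(\sqrt{2\pi}\,m!)$, which equals $\pi^{-1}\sqrt N\,[1+O(1/N)]$ by Stirling's formula.

The whole deviation from a linear law is thus described by one Laguerre function, whose asymptotic forms are classical (Theorems 8.1.3 and 8.22.8 of [9]). Put $\nu=m+\frac12$. When $m\to\infty$ through odd values,

$$
\begin{aligned}
\ell_m(z/m)&\to J_0(2\sqrt z),\\
\ell_m(4\nu\cos^2\theta)&=-\frac{\cos[\nu(2\theta-\sin2\theta)-\frac\pi4]+O(1/m)}{\sqrt{\pi m\sin2\theta}},\\
(2m)^{1/3}\,\ell_m\big(4\nu+2(2m)^{1/3}\xi\big)&\to-{\rm Ai}(\xi).
\end{aligned} \tag{4.4}
$$

These hold uniformly for bounded $z$ and $\xi$, and for $\theta$ in a compact subset of $(0,\pi/2)$. Inserting them in (4.3), we obtain for bounded $\tau$

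$$
\pi N^2S''(\tau)\to J_0(2\tau). \tag{4.5}
$$

For $\tau=2\sqrt{N\nu}\cos\theta$, with $\theta$ in a compact subset of $(0,\pi/2)$,

$$
\pi N^2S''(\tau)=-\frac{\cos[\nu(2\theta-\sin2\theta)-\frac\pi4]+O(1/N)}{\sqrt{\pi N\sin2\theta}} . \tag{4.6}
$$

Near the Heisenberg time, for $\tau=2N+\frac12(2N)^{1/3}\xi$ with $\xi$ bounded,

$$
(2N)^{1/3}\,\pi N^2S''(\tau)\to-{\rm Ai}(\xi). \tag{4.7}
$$

The rapid phase in (4.6) is that of eqs. (3.14) and (3.19) of [2], with $N$ replaced by $\nu=N\pm\frac12$. We do not recover the prefactors printed there. In particular our amplitude is of order $N^{-5/2}$, whereas those equations would give $N^{-3}$.

## 5. Discussion

In this paper we have derived the relation of Brézin and Hikami from Mehler's formula, differentiated once across the diagonal and Fourier transformed once along it. The proof uses no Christoffel–Darboux formula, no recursion or ladder relation, no second time and no limit.

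It also shows why the two ensembles meet. The squared kernel is a sum over $N^2$ pairs of oscillator states, and (2.11) reduces it to the $N$ diagonal pairs. The relation then holds state by state. Filling the state $n$ adds $\ell_n(s)^2$ to the derivative of the form factor with respect to $s=t^2$, and it adds the same quantity to the Laguerre density.

Several ingredients are borrowed. The starting point (3.1) and the idea of differentiating it with respect to the time are those of [5, 6]. The transform (3.4) is classical, and it is used there as well. Generating functions in the size of the matrix go back to Harer and Zagier [10], and they were applied to two-point functions by Morozov and Shakirov [11]. Our contribution is the identity (2.11) and its use. We have not found it in the literature, although an identity this elementary may have been noticed before.

The argument depends on the Gaussian weight. We have not treated the time-dependent model or the model with a non-zero external source, which are also considered in [2].

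## Appendix A: The two generating functions

We recall the standard proofs of (2.7) and (2.8). Rodrigues' formula and the Fourier representation of the Gaussian give

$$
\psi_n(x)=\frac{e^{x^2/4}}{(2\pi)^{1/4}\sqrt{n!}}\Big(-\frac d{dx}\Big)^ne^{-x^2/2}
=\frac{e^{x^2/4}}{(2\pi)^{1/4}\sqrt{n!}}\int\frac{da}{\sqrt{2\pi}}\,(ia)^ne^{-a^2/2-iax}. \tag{A.1}
$$

For $-1<r<1$ we may sum under the integrals, since $|rab|\le|r|(a^2+b^2)/2$. The left-hand side of (2.7) becomes

$$
\frac{e^{(x^2+y^2)/4}}{\sqrt{2\pi}}\iint\frac{da\,db}{2\pi}\,e^{-\frac{a^2+b^2}2-rab-iax-iby}
=\frac{e^{(x^2+y^2)/4}}{\sqrt{2\pi(1-r^2)}}\exp\Big[-\frac{(x+y)^2}{4(1+r)}-\frac{(x-y)^2}{4(1-r)}\Big]. \tag{A.2}
$$

This is (2.7), because $2(x^2+y^2)=(x+y)^2+(x-y)^2$.

The coefficient of $r^n$ on the right-hand side of (2.8) is $e^{-s/2}$ times a polynomial of degree $n$ which equals one at $s=0$. If $q'$ corresponds to a second parameter $r'$, then

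$$
\int_0^\infty ds\,\frac{e^{-(q+q')s/2}}{(1-r)(1-r')}=\frac1{1-rr'} . \tag{A.3}
$$

For complex $r,r'$ of modulus at most $\frac12$, the integrand is analytic in $r,r'$ and bounded by $4e^{-s/3}$. We may therefore compare Taylor coefficients under the integral. The coefficients in (2.8) are thus orthonormal on $s>0$, and they are the functions $\ell_n$.
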